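# Mean-Square Boundary Residuals Do Not Enforce No-Slip in Navier–Stokes Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-based neural solvers rest on the premise that a small loss implies a small error. The neural basis method makes this premise especially plausible for incompressible flow, because its trial fields are exactly divergence-free and its pressure is projected out. Here we determine what such a velocity-only loss enforces for the unsteady three-dimensional Navier–Stokes equations. In a convex polyhedron, with the momentum residual measured in the dual energy norm, the relaxation of the loss is obtained by deleting the tangential part of the mean-square boundary residual. Every smooth flow with the correct initial and normal velocity is therefore a limit of fields with vanishing loss, whatever its slip at the wall. For the lid-driven cavity, the fluid at rest is such a limit. With the stronger $L^2$ momentum residual, the loss can still tend to zero while the mean-square error tends to infinity. The counterexamples use thin vortex rings that leave a wall at negligible boundary cost. On smooth domains, a fourth-power boundary residual restores a certificate whose constant is independent of the approximation.

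**Keywords:** neural basis method, physics-informed machine learning, a posteriori error estimate, Navier–Stokes, no-slip condition, relaxation, vortex ring

---

Physics-informed methods compute a flow by minimizing the residuals of its governing equations [2]. Their use without reference data requires a *certificate*: an error bound in terms of the loss that remains valid as the approximation space grows.

The neural basis method (NBM) of Wang, Wang and Wang [1] is designed around this requirement. It builds incompressibility into the basis, removes pressure by the Leray projection, and imposes the wall velocity through least-squares boundary residuals. Its authors prove two certificates for one linearized time step. The discrete one [1, Theorem 2] has constants that depend on the basis. The continuous one [1, Theorem S1] measures the residual in the dual energy norm and has basis-independent constants, but assumes exact boundary values. This leaves the question of whether the nonlinear evolution is certified when the boundary values are only fitted in mean square.

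Earlier results do not decide it. For linear problems, an $L^2$ boundary residual controls the error in a weak norm by duality [6,7]. For Navier–Stokes, the estimates of [3] involve norms of the network, and those of [4] use an added regularization. Liu, Li and Yang [5] ask, in two dimensions, whether the conventional loss controls the error in any norm. They obtain a bound after strengthening the loss, with the boundary term measured in $H^1(0,T;H^{1/2}(\partial\Omega))$. The theory of very weak solutions [8] allows rough boundary data, but needs more integrability than $L^2$ in space and time.

Here we show that the answer in three dimensions is negative, and we identify exactly what is lost. The velocity-only loss enforces the interior equations and the normal velocity, and places no constraint on the tangential velocity of its limits. We also show that the strong residual does not control the mean-square error, and we give a boundary penalty without derivatives that does.

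## Results

We first define the loss and compute its relaxation. We then treat the strong residual and the corrected penalty.

### The velocity-only loss

Let $\Omega\subset\mathbb R^3$ be a bounded domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Fix a viscosity $\nu>0$ and data $F\in L^2(Q)$, $u_0\in L^2(\Omega)$, $g\in L^2(\Sigma)$.

**Trial fields and residuals.** A *trial field* is a smooth divergence-free field on $\mathbb R^3\times[0,T]$. Let $\mathcal V$ be the closure in $H^1_0(\Omega)$ of the compactly supported smooth divergence-free fields. Gradients vanish in $\mathcal V^*$, so this norm eliminates pressure. Set
$$
\mathcal R(v)=\partial_tv+\nabla\cdot(v\otimes v)-\nu\Delta v-F,
$$
$$
\mathcal L(v)=\|\mathcal R(v)\|_{L^2(0,T;\mathcal V^*)}^2+\|v(0)-u_0\|_{L^2(\Omega)}^2+\|v-g\|_{L^2(\Sigma)}^2 .
$$

**Relaxation.** Write $v_n\to U$ if the convergence is uniform on compact subsets of $\Omega\times[0,T]$ and holds in $L^p(Q)$ for every $p<2$. The relaxed loss is
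$$
\overline{\mathcal L}(U)=\inf\big\{\liminf_n\mathcal L(v_n):\ v_n\to U,\ v_n\text{ trial fields}\big\}.
$$
A certificate would force every zero of $\overline{\mathcal L}$ to be the true solution.

### The relaxed loss contains no tangential boundary condition

**Theorem 1.** *Let $\Omega$ be a bounded convex polyhedron with outer normal $\mathbf n$. For every trial field $U$,*
$$
\overline{\mathcal L}(U)=\|\mathcal R(U)\|_{L^2(0,T;\mathcal V^*)}^2+\|U(0)-u_0\|_{L^2(\Omega)}^2+\|(U-g)\cdot\mathbf n\|_{L^2(\Sigma)}^2 .
$$

*Proof.* See Supplementary Sections S2 and S3. ∎

For example, take a cubic cavity with $F=0$, $u_0=0$ and any tangential lid velocity $g$. At every viscosity there are trial fields whose loss tends to zero and which converge to the fluid at rest. Fixed positive weights on the three terms of the loss do not change this.

The proof treats one face at a time. In any bounded convex domain, including a smooth one, it removes the tangential residual on all flat faces.

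**Neural realization.** Let $\phi_1,\phi_2,\dots$ be smooth scalar bases whose span is dense in $C^3(\overline\Omega)$, such as suitable tanh neurons [20]. Every trial field is the curl of a smooth potential, and all our losses are continuous in the $C^3$ norm of that potential. The sequences in Theorems 1 and 2 can thus be taken in NBM form,
$$
v_n=\sum_{i\le N_n}\sum_{l=1}^3\alpha^n_{il}(t)\,\nabla\times(\phi_ie_l),
$$
with initial values that converge instead of being exact. Hence $\mathcal L$ admits no certificate that is uniform in the number of bases. This is consistent with the two theorems of [1], whose hypotheses exclude this situation.

### The strong residual does not control the mean-square error

Collocation losses approximate the $L^2$ norm of the momentum residual. This norm is stronger, but it does not give a mean-square certificate.

**Theorem 2.** *Let $\Omega$ be a bounded convex domain with a flat face, and let $F=0$. There are trial fields $v_n$ with $v_n(0)=0$ and smooth pressures $p_n$ such that*
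$$
\|\mathcal R(v_n)+\nabla p_n\|_{L^2(Q)}+\|v_n\|_{L^2(\Sigma)}\to0,\qquad \|v_n\|_{L^2(Q)}\to\infty .
$$

*Proof.* See Supplementary Section S4. ∎

The true solution here is zero. For the Stokes equations on a smooth domain, duality rules out such a sequence, so the failure is nonlinear.

### A fourth-power boundary residual restores the certificate

**Theorem 3.** *Let $\Omega$ be smooth and bounded, and let $u$ be a smooth solution with data $(F,u_0,g)$. For a trial field $v$ put*
$$
\mathcal E(v)=\|\mathcal R(v)\|_{L^2(0,T;\mathcal V^*)}+\|v(0)-u_0\|_{L^2(\Omega)}+\|v-g\|_{L^4(\Sigma)} .
$$
*If $\mathcal E(v)\le1$, then $\|v-u\|_{L^4(0,T;L^3(\Omega))}\le C\,\mathcal E(v)$, where $C$ depends only on $\Omega,T,\nu$ and $\|u\|_{L^\infty(Q)}$.*

*Proof.* See Supplementary Section S5. It is a short argument in the style of [8]. ∎

## Discussion

Exact incompressibility and pressure elimination do not suffice to certify a nonlinear flow. A certificate also needs exact boundary values or a stronger boundary norm. The $L^4(\Sigma)$ norm is invariant under the Navier–Stokes scaling and uses the same collocation values as the mean square.

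The results concern the loss over growing approximation spaces. They do not assert that a particular optimizer finds our fields, which have very fine scales. We have not determined whether Theorem 1 holds with the strong residual, on curved walls, or in two dimensions. Boundary exponents strictly between 2 and 4 also remain open.

## Methods

This section outlines the construction and credits its ingredients. Complete proofs are in the Supplementary Information.

**Launching a ring.** A thin vortex ring concentrates its energy near its core. We push the core through the wall with a brief potential flow, after which the ring leaves by self-induction. Potential flows can be switched on at no projected residual, as in Serrin's example [18]. The squared boundary residual of the launch is negligible compared with the impulse of the ring.

**Keeping it intact.** The ring must travel a fixed distance before viscosity stops it. This takes longer than the interval covered by Gallay and Šverák [11]. We combine the energy method for inviscid concentration [9,10] with parabolic symmetrization [14]. The use of axial moments weighted by $r^2$ is related to [10]. The decay bounds follow [12], the confinement argument follows [15], and the monotonicity of the impulse near a reflecting plane appears in [16].

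**From rings to slip.** Many rings deposit a normal force in a thin layer. Modulo pressure, this force is equivalent to a wall velocity that is a surface gradient.

**From gradient slip to arbitrary slip.** A travelling wave of gradient slip produces a mean slip in its direction of travel. This is classical steady streaming [17], recently used for boundary control by Liao, Lü, Wang and Zhang [19]. The wave has a large boundary norm, which the rings then remove.

---

# Supplementary Information

## S1 Notation

Rescaling time and velocity, we take $\nu=1$. Write $x=(x_h,z)$, $r=|x_h|$ and $dm=r\,dr\,dz$. Integrals of axisymmetric scalars are taken against $dm$ unless stated otherwise.

For an axisymmetric scalar $\xi$, let $u[\xi]$ be the decaying divergence-free field with curl $r\xi e_\theta$. Tildes denote a second point of the $(r,z)$ half-plane, and $d$ is the distance between the two points. Then $u_r=-\psi_z/r$, $u_z=\psi_r/r$ and $\psi=\frac1{2\pi}\int G\tilde\xi\,d\tilde m$, where
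$$
G=\sqrt{r\tilde r}\;\mathsf F\Big(\frac{d^2}{r\tilde r}\Big)=\pi r\tilde r\int_0^\infty J_1(kr)J_1(k\tilde r)e^{-k|z-\tilde z|}dk .
$$
We use the following classical facts (see [11,12]):

- $\mathsf F>0$ and $0<-\mathsf F'(\sigma)\lesssim\sigma^{-1}(1+\sigma)^{-3/2}$.
- $\mathsf F(\sigma)=\log(8/\sqrt\sigma)-2+O(\sigma|\log\sigma|)$ at $0$, and $\mathsf F(\sigma)\asymp\sigma^{-3/2}$ at infinity.
- A circular filament of unit circulation induces a speed $\lesssim\tilde r^2/(d(d+\tilde r)^2)$.

Differentiation gives $(z-\tilde z)G_z\le0$ and
$$
G\le rG_r+\tilde rG_{\tilde r}\lesssim G,\qquad |rG_r-\tilde rG_{\tilde r}|\lesssim\frac{r+\tilde r}{d}G,\qquad |G_z|\lesssim\frac{r^2\tilde r^2}{d(r+\tilde r+d)^3}.\tag{S1.1}
$$
Write $\langle K\rangle=\iint K\xi\tilde\xi$. For $\xi\ge0$,
$$
\|u[\xi]\|_\infty\lesssim\|\xi\|_\infty^{3/5}\Big(\int r^2\xi\Big)^{2/5},\qquad \|u[\xi]\|_{L^2(\mathbb R^3)}^2=\langle G\rangle\le\pi\|u[\xi]\|_\infty\int r^2\xi.\tag{S1.2}
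$$
For the first bound, scale both factors to 1 and use the filament bound. The region $d\ge1$ contributes $O(1)$, and so does $d<1$ when $r\le2$. When $r>2$, the vorticity in $d<1$ is $O(r)$ with planar mass $O(r^{-2})$, and contributes $O(r^{-1/2})$. The second bound follows from $\psi\le r^2\|u\|_\infty/2$.

## S2 A vortex ring that leaves the wall at negligible cost

In this section the circulation $\Gamma$ tends to infinity, and constants do not depend on it.

### S2.1 Basic settings

Time is denoted by $s$, and $L=\log(1/s)$. Let $n_0$ be the absolute constant in (S2.10) below, and set
$$
s_*=\Gamma^{-1/2},\qquad L_0=\log(1/s_*),\qquad N=L_0^{\,n_0+2},\qquad b=N^{-4},
$$
$$
s_B=s_*+\frac{4b}{\Gamma N},\qquad s_1=s_B+\frac{N^{1/2}}{\Gamma L_0},\qquad \bar s=\Gamma^{1.6}.
$$
Fix a smooth axisymmetric, swirl-free, divergence-free field $B_0$ that is curl-free in $z>-1$, with $B_0(0)=e_3$ and $|B_0|\lesssim(1+|x|)^{-4}$. A multiple of the field of two smooth rings with opposite impulses will do. Put $B=\Gamma NB_0(x/N)$ for $s_*<s<s_B$, and $B=0$ otherwise. Then $\int\|\nabla B\|_\infty ds\lesssim N^{-5}$.

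Let $w=0$ for $s<s_*$. Afterwards solve
$$
\partial_s\xi+w\cdot\nabla\xi=\Delta\xi+\tfrac2r\partial_r\xi,\qquad w=\Gamma u[\xi]+B,\tag{S2.1}
$$
in two stages.

**Stage I ($s_*\le s<s_1$).** The initial value is smooth, nonnegative, $O(1/s_*)$, and has integral 1. It is radially nonincreasing about $(1-C_1N^{-5},0)$ and supported within distance $\sqrt{s_*}$ of that point. We choose $C_1$ so that $I=\int r^2\xi\le1$ throughout the stage. This is possible because only $B$ changes $I$, and $|I'|\lesssim\|\nabla B\|_\infty I$.

**Stage II ($s\ge s_1$).** Lemma S4 selects a plane at a height in $[b,2b]$. Translate it to $z=0$, and replace $\xi(s_1)$ by the odd extension of its restriction to $z>0$. From then on, integrals of $\xi$ are over $z>0$, where $\xi\ge0$. Put $\bar G=G(r,z;\tilde r,-\tilde z)$ in Stage II and $\bar G=0$ in Stage I.

Swirl-free axisymmetric flows with bounded, rapidly decaying $\xi$ are global, unique and smooth after the initial time [12,13]. The proof rests on $L^q$ bounds for $\xi$, which the smooth drift $B$ does not affect.

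In $z>0$ the field $w$ satisfies the vorticity equation, and its jumps at $s_*,s_B,s_1$ are gradients. Therefore
$$
\partial_sw+\nabla\cdot(w\otimes w)-\Delta w\ \text{ is a distributional gradient in }\{z>0\}\times\mathbb R.\tag{S2.2}
$$
For convex nondecreasing $\Phi$ with $\Phi(0)=0$, integration by parts gives
$$
\frac d{ds}\int\Phi(\xi)\le-\int\Phi''(\xi)|\nabla\xi|^2,\tag{S2.3}
$$
since the axis and wall terms are nonpositive. These integrals do not increase at $s_1$ either.

Let $\Lambda=\langle G-\bar G\rangle$. This is $\|u[\xi]\|_{L^2}^2$, taken over $z>0$ in Stage II. The energy identity reads
$$
\Lambda'=-4\pi\int r^2\xi^2+O(\|\nabla B\|_\infty\Lambda).\tag{S2.4}
$$
In Stage II, the antisymmetry of $G_z$ gives
$$
-I'=\frac\Gamma\pi\langle|\bar G_z|\rangle+\int_0^\infty r^3\xi_z(r,0)\,dr,
$$
and both terms are nonnegative. Put $\varphi(k)=\int rJ_1(kr)e^{-kz}\xi$. The Bessel formula and the Hankel–Plancherel identity give
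$$
\langle\bar G\rangle=\pi\int\varphi^2dk,\qquad \int_{z=0}|u[\xi]|^2dx_h=2\pi\int k\varphi^2dk=2\langle|\bar G_z|\rangle .
$$
Use $|\varphi|\le k/2$ for $k<\Gamma^{-0.65}$, and $\Gamma\int k\varphi^2dk\le-I'$ for the remaining $k$. This yields
$$
\int_{z=0}|w|^2dx_h\le-2\pi\Gamma I',\qquad \Gamma\int_{s_1}^{\bar s}\langle\bar G\rangle\,ds\lesssim\Gamma^{0.65}.\tag{S2.5}
$$

### S2.2 Decay and confinement

**Lemma S1 (Size of the ring).** *Let $\Theta=\min(s^{-9/10},s^{-3/2})$ and $\ell^4=1+\Gamma s+s^2$.*

*(a) $\|\xi\|_\infty\lesssim\min(s_*^{-1},s^{-3/2},s^{-5/2})$, $\ \|w\|_\infty\lesssim\Gamma\Theta$ and $\|w\|_{L^2}^2\lesssim\Gamma^2\Theta$.*

*(b) For each $k\ge2$, $\int r^k\xi\lesssim_k\ell^{k-2}$ and $|w|\lesssim_k\Gamma\big(r^{-3}+\Theta(\ell/r)^k\big)$.*

*(c) There is $C_2$ such that, for $s\le\bar s$, $\int_{z>C_2\Gamma}r^2\xi=o(1)$ and $|w|\lesssim\Gamma^{-2}$ on $z\ge C_2\Gamma$.*

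*Proof.* (a) Nash iteration of (S2.3) gives $\|\xi(s)\|_\infty\lesssim(s-s')^{-3/(2q)}\|\xi(s')\|_q$ for $q=1,2$, independently of the drift (see [12]). Together with the maximum principle, the case $q=1$ gives the first two bounds on $\xi$.

For the third, tile space by cubes of side $h$. On at least half of each cube we have $r\ge h/4$. Poincaré's inequality on each cube therefore gives
$$
\|\xi\|_2^2\lesssim h^2\|\nabla\xi\|_2^2+h^{-7}I^2 .
$$
Optimizing $h$ and using (S2.3), we get $\|\xi\|_2^2\lesssim(s-s_*)^{-7/2}$. The case $q=2$ then gives $s^{-5/2}$. The bounds on $w$ follow from (S1.2). The field $B$ satisfies all the stated bounds because $N$ is only a power of $\log\Gamma$.

(b) Let $m_k=\int r^k\xi$ with $k\ge6$. In $m_k'$, the viscous term is at most $k(k-2)m_{k-2}$ and the image term is nonpositive. After symmetrization, the $G$ term is at most
$$
C_k\Gamma\big\langle|r^{k-2}-\tilde r^{k-2}|\,|G_z|\big\rangle\lesssim_k\Gamma\big\langle(r+\tilde r)^{k-6}r^2\tilde r^2\big\rangle\lesssim_k\Gamma m_{k-4}.
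$$
The field $B$ contributes a bounded factor. Since $m_{k-2}^2\le m_km_{k-4}$, induction gives the moment bound for $k=2,6,10,\dots$, and interpolation gives the rest.

To bound $w$, split $\xi$ at $\tilde r=r/2$. Apply the filament bound to the inner part. Apply (S1.2) and the moment bounds to the outer part.

(c) For $\kappa>0$ we have $\frac d{ds}\int e^{\kappa z}\xi\le(\kappa\|w\|_\infty+\kappa^2)\int e^{\kappa z}\xi$. By (a), $\int\|w\|_\infty ds\le C\Gamma$. Taking $\kappa=\Gamma/(2\bar s)$ shows that the mass above $z=(C+1)\Gamma$ is $O(e^{-\Gamma^{0.4}/4})$. By (b) and Cauchy–Schwarz, its $r^2$-moment is smaller than any power of $1/\Gamma$. Split $\xi$ at that height, argue as in (b), and take $C_2=C+2$. ∎

### S2.3 Concentration from an energy deficit

Let $M(V)=\sup\{\int_A\xi:m(A)\le V\}$ and $V_s=s^{0.9}$. For $j=1,2$ define
$$
Y_j=\int_0^{V_s}M(V)^j\frac{dV}V+\log\frac1{V_s},\qquad \mathcal D=\tfrac12Y_2+c_0-\Lambda,\qquad c_0=\log8-2+\tfrac12\log\pi .
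$$
We have
$$
M(V)=\min_{k\ge0}\Big[kV+\int(\xi-k)_+\Big]\le1.\tag{S2.6}
$$
Hence $Y_j$ is nonincreasing in time, by (S2.3). Put $\gamma=1/200$ and $\eta=s^\gamma+\mathcal D_+/L$.

**Lemma S2 (Concentration).** *There is an absolute $s_0>0$ such that, for $s\le s_0$, some disc $\mathfrak B$ with centre $(r_c,z_c)$ and radius at most $s^\gamma$ satisfies*
$$
|r_c-1|+\Big(1-\int_{\mathfrak B}\xi\Big)+\int_{\mathfrak B^c}(1+r^2)\xi\lesssim\eta .
$$
*Moreover, pairs with at least one point outside $\mathfrak B$ contribute $O(\eta L)$ to $\langle G\rangle$.*

*Proof.* For $0\le f\le\xi$, the measure $d\varrho_f=\sqrt r f\,dm$ has mass at most 1, by Hölder's inequality. Also $G\le\sqrt{r\tilde r}\,(\log_+(1/d)+C\log(2+r))$. On $d<s^{3/4}/(1+r)$ use $\xi\lesssim s^{-3/2}$. For $0<h\le1$ this gives
$$
\int G\tilde f\,d\tilde m\le\sqrt r\,\Big[\tfrac34L\,\varrho_f(\{d<h\})+\log\tfrac1h+C\log(2+r)\Big].\tag{S2.7}
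$$
Thus the last assertion follows from the first. The first is trivial if $\mathcal D\ge L/100$, so assume $\langle G\rangle\ge\Lambda\ge0.44L-C$.

*Choice of the disc.* Take $h=s^{0.01}$, so that $\sqrt h=s^\gamma$. By (S2.7), some disc of radius $h$ has $\varrho_\xi$-mass above $0.55$. Since $\int\xi\le1$ and $I\le1$, its centre satisfies $1/4\le r_c\le2$. By pigeonholing, there is a concentric disc $\mathfrak B$ of radius in $[h,s^\gamma]$ whose surrounding annulus of width $h$ has $\xi$-mass $O(s^\gamma)$.

Put $m_c=\int_{\mathfrak B}\xi$, $y=m_c\sqrt{r_c}>1/2$ and $\vartheta=(1-y)_++s^\gamma$. We have $m_c\le1$ and $m_cr_c^2\le1+O(s^\gamma)$, so $y\le\min(r_c^{1/2},r_c^{-3/2})+O(s^\gamma)$. It follows that the left side of the asserted inequality is $O(\vartheta)$. It remains to prove $\vartheta\lesssim\eta$. Below, $O_*$ stands for $O(\vartheta+s^\gamma L)$.

*Energy outside the disc.* The region beyond the annulus has $\varrho_\xi$-mass at most $1-y+O(s^\gamma)$. By (S2.7), its self-interaction is at most $\frac34(1-y)^2L+O_*$. Its two cross terms with $\mathfrak B$ have $d\ge h$ and total at most $0.02(1-y)L+O_*$. The annulus contributes $O_*$.

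*Energy inside the disc.* On $\mathfrak B\times\mathfrak B$ we have $G=r_c(\log(8r_c/d)-2)(1+O(s^\gamma))$. Consider a planar radial density of mass $m_c$, supported in a disc of area 1, with mass $M^\flat(A)$ in the central disc of area $A$. Its logarithmic energy is
$$
\tfrac12\int_0^1M^\flat(A)^2\,\frac{dA}A+\tfrac12m_c^2\log\pi .
$$
The planar symmetric rearrangement of $r\xi1_{\mathfrak B}$ has $M^\flat(A)\le\min(m_c,M((r_c+s^\gamma)A))$. By Riesz's rearrangement inequality, the self-interaction of $\mathfrak B$ is at most
$$
r_c\mathcal A+0.45y^2L+c_0+O_*,\qquad \mathcal A=\tfrac12\int_0^{V_s}\min(m_c,M)^2\,\frac{dV}V .
$$

*Conclusion.* We have $\frac12Y_2\ge\mathcal A+0.45L$. Since $M(V)\lesssim s^{-3/2}V$, we also have $\mathcal A\le0.3m_c^2L+C$. Up to $O(s^\gamma)$, the constraint $m_cr_c^2\le1$ gives $m_c^2\ge y^{8/3}$, and hence $(r_c-1)m_c^2=y^2-m_c^2\le y(1-y)$. Adding the estimates,
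$$
-\mathcal D\le(1-y)\big[0.3y-0.45(1+y)+0.75(1-y)+0.02\big]L+O_* .
$$
The bracket equals $0.32-0.9y\le-0.13$. For small $s_0$ the term $O(\vartheta)$ is absorbed, and $\vartheta\lesssim\eta$ follows. ∎

### S2.4 Upward transport and the launch

For $H\ge N^{1/2}$ put $\chi(z)=(1+e^{z/H})^{-1}$ and $X=\int r^2\chi\xi$. Lemma S2 gives $X=\chi(z_c)+O(\eta)$ for $s\le s_0$.

**Lemma S3 (Upward transport).** *Omitting the contributions of $B$ to $X'$ and $I'$,*
$$
X'\le-\frac{c\Gamma L}H\big(X(1-X)-C\eta\big)_+1_{s\le s_0}+cI'+\frac{C\Gamma}H\Big(\langle\bar G\rangle+L_0\int_{r>cH}r^2\xi+H^{-3}\Big)+H^{-2}.
$$

*Proof.* The transport term is $\Gamma\int(-2\chi\psi_z+r\chi'\psi_r)\xi$. Its $G$ part, symmetrized, is $\Gamma/2\pi$ times
$$
\Big\langle-(\chi-\tilde\chi)G_z+\tfrac14(\chi'+\tilde\chi')(rG_r+\tilde rG_{\tilde r})+\tfrac14(\chi'-\tilde\chi')(rG_r-\tilde rG_{\tilde r})\Big\rangle .
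$$
The first term is nonpositive. The function $\log|\chi'|$ is $H^{-1}$-Lipschitz. So (S1.1) bounds the sum of the other two kernels by
$$
-\tfrac14(|\chi'|+|\tilde\chi'|)\,G\,\big(1-C(r+\tilde r)/H\big).
$$
This is positive only if $\max(r,\tilde r)>cH$. Those pairs give the term $L_0\int_{r>cH}r^2\xi$, by (S2.7) with $s_*$ in place of $s$. On $\mathfrak B\times\mathfrak B$ we have $G\gtrsim L$, and $|\chi'|=\chi(1-\chi)/H$. These pairs give the first term of the lemma.

By the same computation, the kernel of the image part is at most
$$
-(\chi+\tilde\chi)|\bar G_z|+CH^{-1}\big(1+(r+\tilde r)/H\big)\bar G .
$$
The second term gives the stated errors, since $\bar G\le G$. Viscosity contributes at most $H^{-2}$, and in Stage II also $-\frac12\int r^3\xi_z(r,0)\,dr$. We have $\chi\ge1/4$ for $z\le H$, and $|\bar G_z|\lesssim r^2\tilde r^2H^{-4}$ for $z>H$. The two negative terms are therefore together at most $cI'+C\Gamma H^{-4}$. ∎

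**Lemma S4 (Launch).** *The wall can be chosen so that $\int_{s_*}^{s_1}\int_{\rm wall}|w|^2=o(\Gamma)$ and $\mathcal D(s_1+)\lesssim N^{-3/2}$.*

*Proof.* We use the coordinates before translation. In Stage I, $L=L_0+o(1)$. The formula for the energy of a radial density gives $\mathcal D(s_*)=O(N^{-5}L_0)$. Viscosity removes at most $C(s_1-s_*)/s_*\le\Gamma^{-1/4}$ from $\Lambda$. By (S2.4) and the monotonicity of $Y_2$, we get $\eta\lesssim N^{-5}$ throughout the stage.

*Position of the core.* Take $H=N^{1/2}$. The error terms of Lemma S3 are then $o(\Gamma L_0/H)$. The field $B$ adds $\int(2rB_r\chi+r^2B_z\chi')\xi$ to $X'$. Here $|B_r|\lesssim\Gamma r$, and $B_z=(1+o(1))\Gamma N$ on $\mathfrak B$ as long as $|z_c|\lesssim H$.

For $s<s_B$ and $|X-\frac12|\le2b/H$, it follows that $X'\le-(1-o(1))\Gamma N/(4H)$. Since $X(s_*)=\frac12+O(N^{-5})$ and $b/H=N^{-4.5}$, we obtain $X(s_B)\le\frac12-0.9b/H$.

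For $s>s_B$ and $\frac14\le X\le\frac12$, Lemma S3 gives $X'\le-c\Gamma L_0/H$. Now use $\chi(z)\ge\frac12-z_+/(4H)$ and $\eta H=o(b)$. This yields
$$
z_c(s)\ge3b+c\Gamma L_0(s-s_B),\qquad s_B\le s<s_1.\tag{S2.8}
$$

*Boundary cost.* We average the cost over planes at heights in $[b,2b]$. There are four contributions.

1. The field $B$ costs $O(\Gamma^2N^4(s_B-s_*))=O(\Gamma/N)$.
2. Before $s_B$, the ring costs $O(\Gamma^2L_0(s_B-s_*)/b)=O(\Gamma L_0/N)$.
3. After $s_B$, the vorticity outside $\mathfrak B$ costs $O(\Gamma^2N^{-5}L_0(s_1-s_B)/b)=O(\Gamma N^{-1/2})$.
4. By the filament bound, $u[\xi1_{\mathfrak B}]$ has squared $L^2$ norm $O(1/y)$ on a plane at distance $y$ from $\mathfrak B$. By (S2.8), the core costs $O(\Gamma\log N/L_0)$ after $s_B$.

All four are $o(\Gamma)$, so some plane has cost $o(\Gamma)$.

*Reflection.* At time $s_1$ the core is at height at least $cN^{1/2}$. Discarding the vorticity below the wall changes $\Lambda$ by $O(\eta L_0)$. Adding the image changes it by $O(N^{-3/2}+\eta L_0)$. Finally, $Y_2$ does not increase. ∎

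### S2.5 Persistence of the core

**Lemma S5 (Persistence).** *There is an absolute $\gamma'>0$ such that $\eta\lesssim s^{\gamma'}+1/L_0$ for $s_1\le s\le s_0$.*

*Proof.* We compare the decrease of $\Lambda$ with that of $Y_2/2$. For $0<k<\max\xi$ let $A_k=\{\xi>k\}$, and put
$$
V(k)=m(A_k),\quad M_k=\int_{A_k}\xi,\quad \Pi(k)=\int_{\partial A_k}r\,dl,\quad \theta(k)=\frac1{V(k)}\int_{A_k}\min(r^2,1).
$$
Let $k_s=\inf\{k:V(k)\le V_s\}\le s^{-0.9}$, and $\mathsf T=\int_{k>k_s}\theta\,dk$. Lemma S2 gives $\int|r^2-1|\xi\lesssim\eta$.

*Step 1: isoperimetry.* Let $k$ be a regular value. Apply the planar inequality $\sqrt{4\pi}\|f\|_2\le\|\nabla f\|_1$ to $f=\min(r^{3/2},r^{1/2})1_{A_k}$. This gives
$$
\sqrt{4\pi\theta V}\le\Pi+C\sqrt{V\,|A_k|},
$$
where $|A_k|$ is planar area. The divergence theorem gives $|A_k|\le\Pi$, and isoperimetry in $\mathbb R^3$ gives $V^{2/3}\lesssim\Pi$. Hence $\Pi^2\ge4\pi(1-CV^{1/6})\theta V$.

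*Step 2: decrease of $Y_j$.* The minimum in (S2.6) at $V=V(k)$ is attained at $k$. By (S2.3), the coarea formula and Cauchy–Schwarz,
$$
-\partial_sM\ge\int_{\partial A_k}|\nabla\xi|\,r\,dl\ge\frac{\Pi^2}{|V'(k)|}\qquad\text{at }V=V(k).
$$
At all other volumes, $\partial_sM\le0$. The growth of $V_s$ also decreases $Y_j$. Changing variables on the regular values, which have full measure, we obtain
$$
-Y_j'\ge4\pi j(1-Cs^\gamma)\int_{k>k_s}M_k^{j-1}\theta\,dk.\tag{S2.9}
$$

*Step 3: dissipation in $r\le2$.* Put $p(k)=\int_{A_k\cap\{r\le2\}}r^2\xi$, so that $\int_{r\le2}r^2\xi^2=\int p\,dk$. We have $p\le\min(1,M_k+C\eta)$. For $k>k_s$, the layer-cake formula also gives $p(k)\le4V(k)(k\theta(k)+\mathsf T)$.

The function $\beta=(1-\theta)V=\int_{A_k}(1-r^2)_+$ satisfies $k\beta\lesssim\eta$ and $\int\beta\,dk\lesssim\eta$. Therefore
$$
\int_{k>k_s}(1-\theta)p\,dk\le4\int_{k>k_s}\beta\,(k\theta+\mathsf T)\,dk\lesssim\eta\mathsf T,
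$$
and so
$$
\int_{r\le2}r^2\xi^2\le s^{-0.9}+\int_{k>k_s}M_k\theta\,dk+C\eta\mathsf T .
$$

*Step 4: dissipation in $r>2$.* Let $f=(\sqrt\xi-1)_+$ and $\mathcal S=\int_{\xi>1}(\xi\log\xi-\xi+1)$. By (S2.3), $-\mathcal S'\ge4\int|\nabla f|^2$. Take a cutoff $\zeta(r)$ equal to 0 for $r<3/2$ and to 1 for $r>2$. Apply the planar inequality to $r^{3/2}\zeta f^2$ and use $\xi^2\lesssim f^4+\xi$. This gives
$$
\int_{r>2}r^2\xi^2\lesssim1+\Big(\int_{r>3/2}r\xi\Big)\int|\nabla f|^2\lesssim1-\eta\mathcal S' .
$$

*Step 5: integration.* Put $Y=Y_1+\mathcal S$. It is nonincreasing, and $Y\asymp L$ by Lemma S1(a). Combine (S2.4) with Steps 2–4. The leading terms $4\pi\int M_k\theta\,dk$ cancel, and $\mathsf T\lesssim-Y_1'$. For an absolute $n_0$, independent of the choice of $N$,
$$
\mathcal D'\le-n_0\Big(\frac{\mathcal D_+}Y+s^\gamma\Big)Y'+Cs^{-0.9}.\tag{S2.10}
$$
Hence $(Y^{n_0}\mathcal D_+)'\lesssim Y^{n_0}(-e^{-cY}Y'+s^{-0.9})$. Integrating from $s_1$ and using Lemma S4 gives $\mathcal D_+\lesssim L_0^{n_0}N^{-3/2}+s^{\gamma'}$. Our choice of $N$ completes the proof. ∎

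### S2.6 The complete flight

**Lemma S6 (Negligible cost and nonzero range).** *We have $\int_{s_*}^{\bar s}\int_{z=0}|w|^2=o(\Gamma)$. Along a sequence $\Gamma\to\infty$, the image of $r^2\xi(\bar s)\,dm$ under $(r,z)\mapsto z/\Gamma$ converges weakly to a probability measure $\mu\ne\delta_0$ on $[0,C_2]$.*

*Proof.* Let $H\ge\Gamma^{0.9}$. On $[s_1,\bar s]$ we have $\ell\lesssim\Gamma^{0.8}$. By Lemma S1(b) and (S2.5), the error terms in Lemma S3 have time integral $o(1)$. Also $X\le1/2$ in Stage II. For $s_1\le s\le s_0$, Lemmas S3 and S5 therefore give
$$
X(\bar s)+c\big(I(s)-I(\bar s)\big)\le X(s)+o(1)\le e^{-c\Gamma(s-s_1)/H}+Cs^{\gamma'}+o(1).\tag{S2.11}
$$
First take $H=\Gamma^{0.9}$ and $s=\Gamma^{-0.05}$. Lemmas S2 and S5 give $I(s)\to1$, so (S2.11) gives $I(\bar s)\to1$. The cost bound now follows from (S2.5) and Lemma S4. By Lemma S1(c), a subsequence of the image measures converges to a probability measure $\mu$ on $[0,C_2]$.

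Next take $H=\delta\Gamma$, choosing first $s$ and then $\delta$ small and fixed. Then (S2.11) gives $\int(1+e^{y/\delta})^{-1}d\mu(y)\le1/4$. For $\delta_0$ this integral equals $1/2$. ∎

**Smoothing.** The field $w$ is bounded, continuous in space and piecewise continuous in time, with $\nabla w\in L^2_{\rm loc}$. Replace it by $w(x+2\delta e_3,s)$ and mollify in space and time at scale $\delta$. The result is smooth and divergence-free. By (S2.2), its residual in $z\ge0$ is a smooth gradient plus the mollification commutator of $w\cdot\nabla w$. As $\delta\to0$ at fixed $\Gamma$, that commutator tends to zero in $L^2_{\rm loc}$. The field converges in $L^4_{\rm loc}$, and its boundary traces converge in $L^2_{\rm loc}$. The same applies to finite sums of rescaled copies with time cutoffs. We perform this smoothing as the last step of each construction below.

## S3 Relaxation of the loss

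Let $D\subset\{z=0\}$ be the relative interior of a face, with $\Omega\subset\{z>0\}$. Write $\|\cdot\|_*$ for the norm of $L^2(0,T;\mathcal V^*)$. Let $\mu_\rho$ be the image of $\mu$ under $y\mapsto\rho y$.

### S3.1 Many rings exert a prescribed force

**Lemma S7 (Superposition).** *Let $U$ be a trial field and $0\le\alpha\in C_c^\infty(D\times(0,T))$. Let $\rho>0$ be small, depending only on $\Omega$ and $\operatorname{supp}\alpha$. For every $\delta\in(0,1)$ there is a trial field $v$ with $v(0)=U(0)$ and*
$$
\|\mathcal R(v)-\mathcal R(U)+\alpha\mu_\rho e_3\|_*+\|v-U\|_{L^2(\Sigma)}+\|v-U\|_{L^{2-\delta}(Q)}+\sup_{Q\cap\{z\ge3C_2\rho\}}|v-U|\le\delta .
$$

*Proof.* Assume $\alpha\ne0$. Take $\rho$ so small that the column of height $3C_2\rho$ over a neighbourhood of the spatial support of $\alpha$ meets $\partial\Omega$ only in $D$. Constants may now depend on $\Omega,T,U,\alpha,\rho$. We first let $\Gamma\to\infty$ along the sequence of Lemma S6, and then let a time parameter $\tau$ tend to zero.

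*Step 1: one small ring.* Set
$$
\varepsilon=\rho/\Gamma,\qquad P=\Gamma\varepsilon^2=\rho\varepsilon,\qquad W(x,t)=\varepsilon^{-1}w(x/\varepsilon,t/\varepsilon^2),
$$
$$
\bar t=\varepsilon^2\bar s\asymp\varepsilon^{0.4},\qquad \lambda^4=\pi P/\max\alpha .
$$
Then $\lambda^2\ll\bar t$, and $W=0$ for $t<c\varepsilon^{2.5}$. With $\hat\ell^{\,4}=\varepsilon^4+Pt+t^2$, Lemma S1 gives
$$
\|W\|_\infty\lesssim Pt^{-3/2},\quad \|W\|_{L^2}^2\lesssim P^2t^{-3/2},\quad \int\|W\|_{L^2}^2dt\lesssim P,\quad |W|\lesssim_kP\big(r^{-3}+t^{-3/2}(\hat\ell/r)^k\big).\tag{S3.1}
$$
Define the cell $\mathcal C=\{r<\lambda/2,\ 0<t<\lambda^2\}$. For $t\ge P$ we have $\hat\ell\lesssim\sqrt t$, and we take $k=3$. For $t\le P$ we have $\hat\ell\lesssim\varepsilon^{1/2}$, and we take $k$ large. This gives
$$
|W|\lesssim P(r^2+t+\lambda^2)^{-3/2}\quad\text{outside }\mathcal C.\tag{S3.2}
$$
Put $\kappa=\varepsilon^{0.6}$ and $O=\{r<\kappa,\ |t|<\kappa^2,\ z<C_2\rho\}$. On any bounded range of $z>0$,
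$$
\iint_{\mathcal C\setminus O}|W|^2=o(P).\tag{S3.3}
$$
Indeed, times $t\ge\varepsilon^{1.8}$ contribute $O(P^2\varepsilon^{-0.9})$. For $t\le\varepsilon^{1.8}$ we have $\hat\ell\lesssim\varepsilon^{0.7}$, so $|W|\lesssim Pr^{-3}$ on $r\ge\kappa$, which contributes $O(P^2\varepsilon^{1.8}\kappa^{-4})$. On $z\ge C_2\rho$, Lemma S1(c) gives $|W|\lesssim P$.

*Step 2: launch sites.* Choose points $(x_j,t_j)\in\operatorname{supp}\alpha$ of the lattice $\lambda\mathbb Z^2\times\lambda^2\mathbb Z$ such that
$$
\pi P\sum_j\delta_{(x_j,t_j)}\rightharpoonup\alpha\,dx_h\,dt .
$$
To do so, use a slowly refining partition into boxes, and keep the proportion $\inf_{\rm box}\alpha/\max\alpha$ of the lattice points in each box. There are $O(1/P)$ sites. A subscript $j$ denotes translation to site $j$. The cells $\mathcal C_j$ are disjoint.

Let $0\le\zeta\le1$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Put $\zeta_j=\zeta((t-t_j)/\tau)$ and $\mathcal W=\sum_j\zeta_jW_j$. Comparing the lattice sum in (S3.2) with an integral gives, for $\lambda^2\le\tau$,
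$$
\sum_{0<t-t_j<2\tau}|W_j|1_{\mathcal C_j^c}\lesssim\int_0^{3\tau}\!\!\int_{\mathbb R^2}(|y|^2+t')^{-3/2}dy\,dt'\lesssim\sqrt\tau.\tag{S3.4}
$$

*Step 3: clearing the flight paths.* Let $A$ be a smooth vector potential of $U$. Subtract the gradient of
$$
\int_0^zA_3(x_j,z',t)\,dz'+(x_h-x_j)\cdot A_h(x_j,z,t).
$$
The resulting potential $A_j$ vanishes on the axis $x_h=x_j$. Set
$$
\hat U=U-\sum_j\nabla\times\Big[\zeta\Big(\frac{r_j}\kappa\Big)\zeta\Big(\frac{t-t_j}{\kappa^2}\Big)\zeta\Big(\frac z{C_2\rho}\Big)A_j\Big].
$$
Then $\hat U=0$ on every $O_j\cap Q$. The corrections have disjoint supports of measure $O(\kappa^4)$ and are bounded. Their gradients, and the time derivatives of the bracketed potentials, are $O(1/\kappa)$. Hence
$$
\|\mathcal R(\hat U)-\mathcal R(U)\|_*^2\lesssim\kappa^2/P\to0,
$$
and $\hat U\to U$ in $L^2(Q)$ and in $L^2(\Sigma)$.

*Step 4: the interaction is small.* Put $v=\hat U+\mathcal W$. By (S2.2), modulo gradients,
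$$
\mathcal R(v)=\mathcal R(\hat U)+\sum_j\zeta_j'W_j+\nabla\cdot\mathsf S,
$$
$$
\mathsf S=\hat U\otimes\mathcal W+\mathcal W\otimes\hat U+\mathcal W\otimes\mathcal W-\sum_j\zeta_jW_j\otimes W_j .
$$
On $\mathcal C_j$ we have $\zeta_j=1$, so the terms $W_j\otimes W_j$ cancel there. By (S3.4),
$$
|\mathsf S|\lesssim\sqrt\tau+\sum_j1_{\mathcal C_j}|W_j|\,(\sqrt\tau+|\hat U|).
$$
Now (S3.1) and (S3.3) give $\|\mathsf S\|_{L^2(Q)}\lesssim\sqrt\tau+o(1)$.

On $D$, each cell contributes $o(P)$ to $\|W_j\|_{L^2(\Sigma)}^2$, by Lemma S6. The cells meet the rest of $\Sigma$ only where $|W_j|\lesssim P$. Together with (S3.4), this gives $\|\mathcal W\|_{L^2(\Sigma)}\lesssim\sqrt\tau+o(1)$.

The same bound holds for $\sup|\mathcal W|$ on $z\ge C_2\rho$. It also holds for $\|\mathcal W\|_{L^{2-\delta}(Q)}$, by (S3.3) and Hölder's inequality, since the sets $O_j\cap Q$ have total measure $o(1)$.

*Step 5: the force.* Let $\mathbb P$ be the Leray projection on $\mathbb R^3$. At time $\bar t$ put $\mathfrak m=\int_r^\infty(\nabla\times W)_\theta\,dr'$. Then $\nabla\times(\mathfrak me_3)=\nabla\times W$, so $W(\bar t)=\mathbb P(\mathfrak me_3)$.

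The density $\mathfrak m$ is odd in $z$. On $z>0$ it is nonnegative, with mass $\pi PI(\bar s)$. Lemmas S1(b) and S6 show that $\mathfrak m/(\pi P)$ is tight and converges weakly to $\delta_0\otimes\mu_\rho^{\rm odd}$. Here $\mu_\rho^{\rm odd}$ is $\mu_\rho$ minus its reflection.

For $t\ge\bar t$, the field $W$ solves Navier–Stokes on $\mathbb R^3$. By (S3.1), $\int_{\bar t}^\infty\|W\|_{L^2}^2dt=o(P)$, and $\|W\|_\infty^2=O_\tau(P^2)$ for $t\ge\tau/2$. The operator $e^{t\Delta}\mathbb P\nabla\cdot$ has norm $O(t^{-2})$ from $L^1$ to $L^\infty$, and norm $O(t^{-1/2})$ on $L^\infty$. Duhamel's formula therefore gives
$$
\frac{W(t)}{\pi P}\longrightarrow e^{t\Delta}\mathbb P\big(\delta_0\otimes\mu_\rho^{\rm odd}e_3\big)\quad\text{uniformly on }\mathbb R^3\times[\tau,2\tau].
$$
By the choice of sites, $\sum_j\zeta_j'W_j$ converges in $\|\cdot\|_*$ to
$$
\int_\tau^{2\tau}\tau^{-1}\zeta'(t'/\tau)\,e^{t'\Delta}\big[\alpha(\cdot,t-t')\mu_\rho^{\rm odd}\big]e_3\,dt' .
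$$
We dropped $\mathbb P$ because it changes the field by a gradient. The measure $\alpha\mu_\rho^{\rm odd}$ is continuous in time with values in $H^{-1}(\mathbb R^3)$, by the trace theorem. As $\tau\to0$, the last expression thus tends to $-\alpha\mu_\rho e_3$ in $\|\cdot\|_*$. ∎

### S3.2 The force hides a gradient slip

We now show the dependence on the boundary datum by writing $\mathcal L(v;g)$.

**Lemma S8 (Gradient slip).** *If $0\le a\in C_c^\infty(D\times(0,T))$, then $\overline{\mathcal L}(U;g)\le\mathcal L(U;g+\nabla_ha)$ for all $U$ and $g$.*

*Proof.* By Lemma S6, $\sigma_2=\int y^2d\mu>0$. Define
$$
K(y)=\frac1{\sigma_2}\int(y'-y)_+^2\,d\mu(y'),\qquad E_\rho=\Big(K(z/\rho)\nabla_ha,\ \ \rho\,\Delta_ha\int_{z/\rho}^\infty K\,dy\Big).
$$
Then $K\in C^{1,1}$, $K(0)=1$, $K=0$ beyond $C_2$, and $K'''=-2\mu/\sigma_2$. The field $E_\rho$ is divergence-free. In $\Omega$ it is bounded and supported in $z\le C_2\rho$, and its boundary value is $\nabla_ha+O(\rho)$.

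Consider $\mathcal R(U-E_\rho)-\mathcal R(U)$. With one exception, each term is a bounded field supported in that layer, or the divergence of one. Such terms are $O(\sqrt\rho)$ in $\|\cdot\|_*$. The exception is
$$
\rho^{-2}K''(z/\rho)\nabla_ha=\nabla\big(\rho^{-2}aK''(z/\rho)\big)+\alpha\mu_\rho e_3,\qquad \alpha=\frac{2a}{\sigma_2\rho^2}\ge0 .
$$
Mollifying $K$ makes $U-E_\rho$ a trial field and changes its residual by an arbitrarily small amount in $\|\cdot\|_*$. Apply Lemma S7 to this field with $\delta=\rho$. The resulting $v_\rho$ satisfies $v_\rho(0)=U(0)$ and $v_\rho\to U$ as $\rho\to0$. Its residual tends to $\mathcal R(U)$ in $\|\cdot\|_*$, and its trace tends to $U-\nabla_ha$ in $L^2(\Sigma)$. ∎

### S3.3 Gradient slips generate all slips

**Lemma S9 (Streaming).** *There is an absolute $c_s>0$ with the following property. Let $U$ be a trial field, $\beta\in C_c^\infty(D\times(0,T))$, and $e$ a unit vector tangent to $D$. There are trial fields $U_k\to U$ with $U_k(0)=U(0)$, and functions $0\le a_k\in C_c^\infty(D\times(0,T))$, such that*
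$$
\|\mathcal R(U_k)-\mathcal R(U)\|_*+\|U_k-U-\nabla_ha_k-c_s\beta^2e\|_{L^2(\Sigma)}\to0 .
$$

*Proof.* Take $e=e_1$, $\theta=kx_1-k^2t$ and $y=kz$. A *profile* is a real finite sum of terms $c(x_h,t)e^{in\theta}y^je^{-\omega y}$, where $c\in C_c^\infty(D\times(0,T))$ and $\operatorname{Re}\omega>0$. We seek
$$
U_k=U+(\partial_z\Psi,\ \partial_z\Phi,\ -\partial_1\Psi-\partial_2\Phi),\qquad \Psi=\sum_{l=1}^3k^{-l/2}\Psi_l,\qquad \Phi=k^{-3/2}\Phi_3,
$$
with pressure $\sum_lk^{2-l/2}q_l$, where $\Psi_l,\Phi_3,q_l$ are profiles. This field is exactly divergence-free.

Put $\Phi_1=\Phi_2=0$ and $V_l=(\partial_y\Psi_l,\partial_y\Phi_l,-\partial_\theta\Psi_l)$. Expand the residual in powers of $k$, using $U=U|_{z=0}+O(y/k)$. The orders $k^{5/2},k^2,k^{3/2}$ vanish if
$$
-\partial_\theta V_l-(\partial_\theta^2+\partial_y^2)V_l+(\partial_\theta q_l,0,\partial_yq_l)=f_l,\qquad l=1,2,3.\tag{S3.5}
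$$
Here $f_1=0$ and $f_2=-(V_{1,1}\partial_\theta+V_{1,3}\partial_y)V_1$. The profile $f_3$ is determined by $U|_{z=0}$ and the earlier terms.

Equation (S3.5) is solvable in profiles for every profile $f_l$. For a mode $n\ne0$, eliminating the pressure leaves constant-coefficient ODEs in $y$ for $\Psi_l$ and $\partial_y\Phi_l$. The first ODE has the independent decaying homogeneous solutions $e^{-|n|y}$ and $e^{-y\sqrt{n^2-in}}$. We may therefore also prescribe $\Psi_l$ and $\partial_y\Psi_l$ at $y=0$ for that mode. For $n=0$, integrate from $y=\infty$.

Let $\sigma=\sqrt{1-i}$ with $\operatorname{Re}\sigma>0$, and choose
$$
\Psi_1=\beta\operatorname{Re}(e^{i\theta}\phi),\qquad \phi(y)=e^{-y}-e^{-\sigma y}.
$$
Make the nonzero modes of $V_2$ vanish at $y=0$, and take any solution for $l=3$. The $\theta$-mean of $V_{2,1}$ has $y$-derivative equal to the mean of $V_{1,1}V_{1,3}$, which is $-\frac12\beta^2\operatorname{Im}(\phi'\bar\phi)$. Its wall value is thus $c_s\beta^2$, where
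$$
c_s=\tfrac12\operatorname{Im}\int_0^\infty\phi'\bar\phi\,dy=\frac{-\operatorname{Im}\sigma\,|1-\sigma|^2}{4\operatorname{Re}\sigma\,|1+\sigma|^2}>0 .
$$
The remaining residual is $O(ke^{-ckz})$. By Hardy's inequality, it is $O(k^{-1/2})$ in $\|\cdot\|_*$. Also $|U_k-U|\lesssim k^{1/2}e^{-ckz}$. So $U_k\to U$, and the trace of $U_k-U$ is exponentially small off $D$. On $D$,
$$
U_k-U=k^{1/2}\beta\operatorname{Re}\big((\sigma-1)e^{i\theta}\big)e_1+c_s\beta^2e_1+O(k^{-1/2}).
$$
Choose $\hat\beta\in C_c^\infty(D\times(0,T))$ with $\hat\beta\ge|\sigma-1||\beta|$, and set
$$
a_k=k^{-1/2}\big[\beta\operatorname{Im}((\sigma-1)e^{i\theta})+\hat\beta\big]\ge0 .
$$
Its horizontal gradient is the oscillating term above, up to $O(k^{-1/2})$. ∎

### S3.4 Proof of Theorem 1

*Upper bound.* Our convergence is metrizable, so $\overline{\mathcal L}(\cdot\,;g)$ is lower semicontinuous. Lemmas S8 and S9 give
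$$
\overline{\mathcal L}(U;g)\le\liminf_k\overline{\mathcal L}(U_k;g)\le\liminf_k\mathcal L(U_k;g+\nabla_ha_k)=\mathcal L(U;g-c_s\beta^2e).
$$
This holds for every $U$, so lower semicontinuity improves it to
$$
\overline{\mathcal L}(U;g)\le\overline{\mathcal L}(U;g-c_s\beta^2e).
$$
The inequality can now be iterated over different faces, directions and functions $\beta$.

Every $f\in C_c^\infty$ is a difference of two smooth squares: $4f=(\zeta+f)^2-(\zeta-f)^2$ if $\zeta=1$ on $\operatorname{supp}f$. Using the directions $\pm e$, we obtain $\overline{\mathcal L}(U;g)\le\mathcal L(U;g+h)$ for every smooth tangential $h$ that is compactly supported in the open faces and in $(0,T)$. These fields are dense among the tangential fields of $L^2(\Sigma)$. Let $h$ tend to the tangential part of $U-g$.

*Lower bound.* Let $v_n\to U$ with bounded loss. Local uniform convergence gives $\mathcal R(v_n)\rightharpoonup\mathcal R(U)$ in $L^2(0,T;\mathcal V^*)$ and $v_n(0)\rightharpoonup U(0)$ in $L^2(\Omega)$. For smooth $\varphi$ we have $\int_\Sigma\varphi\,v_n\cdot\mathbf n=\int_Qv_n\cdot\nabla\varphi$. Hence $v_n\cdot\mathbf n\rightharpoonup U\cdot\mathbf n$ in $L^2(\Sigma)$. Weak lower semicontinuity of the three norms completes the proof. ∎

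## S4 Proof of Theorem 2

We use one ring and stop it in mid-flight. Place the origin in the flat face so that $\Omega\subset\{z>0\}$ contains a half-ball of radius $2r_0$ about it. Fix $n\ge1$, put $H=\Gamma^{1/2}/n$, and let $\Gamma\to\infty$.

*The stopping time.* For a small absolute $c_1$, define $s_2$ by
$$
\int_{s_*}^{s_2}\int_{z>0}|w|^2dx\,ds=c_1\Gamma H .
$$
Stage I contributes $O(\Gamma N^{1/2})=o(\Gamma H)$. In Stage II, Lemma S5 gives $\Lambda\ge0.4L$ for small $s$. Hence $s_2$ exists and $s_2\lesssim\Gamma^{-1/2}$. In particular, $\eta=o(1)$ up to time $s_2$.

*Location of the energy.* Let $\omega\ge0$ be a smooth cutoff at scale $H$. Take it equal to 1 on $\{r\le H,\ z\ge2H\}$, and to 0 for $z\le H$ or $r\ge2H$. Let $\varphi$ be the field with stream function $r^2\omega/2$, so that $|\nabla\varphi|\lesssim1/H$. Equation (S2.1) and integration by parts give
$$
\pi\Gamma\frac d{ds}\int r^2\omega\xi=\int w\otimes w:\nabla\varphi\,dx+O(\Gamma H^{-2}).
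$$
Thus $\int r^2\omega\xi\le Cc_1+o(1)\le1/2$ up to time $s_2$, and Lemma S2 gives $z_c\le2H+1$. In Stage II, Lemma S2 and the filament bound then show that the energy outside $|x|\le3H$ is $O(\Gamma^2(\eta L+H^{-3}))=o(\Gamma^2\Lambda)$. Therefore
$$
\int_{s_*}^{s_2}\int_{\{z>0,\ |x|>3H\}}|w|^2dx\,ds=o(\Gamma H).\tag{S4.1}
$$

*Rescaling.* Let $S$ be the part of $\partial\Omega$ with $z>0$ and $r<r_0$. By convexity, it is the graph of a concave function, and $x\cdot\mathbf n\ge2r_0$ on it. For $Z\in[2H/r_0,4H/r_0]$, the dilates $ZS$ are disjoint, lie outside $|x|\le3H$, and sweep out volume with Jacobian bounded below. By (S4.1), some such $Z$ satisfies $\int_{s_*}^{s_2}\int_{ZS}|w|^2=o(\Gamma)$. Define
$$
v(x,t)=Z\,w\big(Zx,\ s_2-Z^2(T-t)\big).
$$
This field vanishes except on a final time interval of length $o(1)$, and $\Gamma Z^{-2}\asymp n^2$.

Its squared boundary norm on the flat face and on $S$ is $Z^{-2}o(\Gamma)=o(1)$, by Lemma S6 and the choice of $Z$. On the rest of the boundary we have $r\ge r_0$. There Lemma S1(b), with $\ell\lesssim\Gamma^{1/8}$, gives $|v|=O_n(1)$, so this part also contributes $o(1)$. On the other hand, (S4.1) gives
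$$
\|v\|_{L^2(Q)}^2\gtrsim Z^{-3}\Gamma H\gtrsim n^2 .
$$
For each $n$, choose $\Gamma$ large and smooth $v$ as in Section S2.6. ∎

## S5 Proof of Theorem 3

Let $e$ be the energy solution of the Stokes problem with zero boundary values and force $\mathcal R(v)-\nabla\cdot(v\otimes v-u\otimes u)$. Its initial value is the Leray projection of $v(0)-u_0$. Put $h=v-u-e$.

*The boundary part.* For $f\in C_c^\infty(Q)$, solve
$$
-\partial_t\varphi-\Delta\varphi+\nabla q=f,\qquad \nabla\cdot\varphi=0,\qquad \varphi|_\Sigma=0,\qquad \varphi(T)=0,
$$
with $q$ of spatial mean zero. Stokes maximal regularity on smooth bounded domains [21] states that
$$
\|\varphi\|_{L^{4/3}(0,T;W^{2,6/5})}+\|q\|_{L^{4/3}(0,T;W^{1,6/5})}\lesssim\|f\|_{L^{4/3}(0,T;L^{6/5})}.
$$
Green's formula gives $\int_Qh\cdot f=-\int_\Sigma(v-g)\cdot(\partial_{\mathbf n}\varphi-q\mathbf n)$. The trace maps $W^{1,6/5}(\Omega)$ into $L^{4/3}(\partial\Omega)$. By duality,
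$$
\|h\|_{L^4(0,T;L^6)}\lesssim\|v-g\|_{L^4(\Sigma)}\le\mathcal E(v).\tag{S5.1}
$$

*The interior part.* Test the equation for $e$ with $e$. Since $\int(v\cdot\nabla e)\cdot e=0$,
$$
\tfrac12\frac d{dt}\|e\|_2^2+\|\nabla e\|_2^2\lesssim\|\nabla e\|_2\Big(\|\mathcal R(v)\|_{\mathcal V^*}+\|u\|_\infty(\|e\|_2+\|h\|_2)+\|h\|_6\|e\|_3+\|h\|_4^2\Big).
$$
Use $\|e\|_3^2\lesssim\|e\|_2\|\nabla e\|_2$ and Young's inequality to obtain
$$
\frac d{dt}\|e\|_2^2+\|\nabla e\|_2^2\lesssim\big(\|u\|_\infty^2+\|h\|_6^4\big)\|e\|_2^2+\|\mathcal R(v)\|_{\mathcal V^*}^2+\|u\|_\infty^2\|h\|_2^2+\|h\|_4^4 .
$$
Since $\mathcal E(v)\le1$, Grönwall's inequality and (S5.1) bound $e$ by $C\mathcal E(v)$ in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$. This space embeds in $L^4(0,T;L^3)$. Adding (S5.1) proves the theorem. ∎
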